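\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\cM}{\mathcal M}

\title{Mixing time and the optimal key length of entropically secure ciphers for Markov chains with unknown statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic security, introduced by Russell and Wang and developed by Dodis and Smith, protects a long message from an unbounded adversary with a short key. Ryabko built such ciphers for $n$-letter messages generated by an unknown stationary ergodic Markov chain of known memory $m$ over $a$ letters. The shortest of his keys has $\frac d2\log n+2\log(1/\epsilon)+O(1)$ bits, where $d=a^m(a-1)$ and $\epsilon$ is the leakage.

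We find the optimal key length up to an additive constant in the following cases. Fix $a\ge2$ and $m\ge1$, put $d_0=d-2(a-1)$, and let $2^{-cn}\le\epsilon\le c$; all constants depend only on $a$ and $m$. If the mixing time is known to be at most $\tau$, where $C\le\tau\le cn\epsilon^2$, the optimal length is $\frac{d_0}2\log\tau+(d+2)\log(1/\epsilon)+O(1)$, so it does not grow with $n$. (For $a=2$, $m=1$ the first term is $\log\log\tau$.) If the mixing time is unrestricted and $n\epsilon^2\ge2$, it is $\frac{d_0}2\log n+\log\log(n\epsilon^2)+2a\log(1/\epsilon)+O(1)$. The ciphers run in polynomial time. They may disclose a coarse estimate of the chain, which entropic security permits.
\end{abstract}

\section{Introduction}

Shannon \cite{sh} proved that perfect secrecy needs a key as long as the message. Russell and Wang \cite{rw}, and then Dodis and Smith \cite{ds}, showed that a much shorter key is enough if the message is random and a small leakage is tolerated.

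The setting is the following. Alice and Bob share a key $K$, uniform on $\{0,1\}^k$. Alice has a message $M\in\Lambda^n$, independent of $K$, and sends a ciphertext $Z=E(M,K)$ from a countable set. She may use private random bits. Bob recovers $M$ from $Z$ and $K$, without error for every message. Eve sees only $Z$.

\begin{definition}[\cite{rw,ds}]\label{def}
A cipher is $\epsilon$-entropically secure for a distribution $\mu$ of $M$ if for every adversary $A$ there is a random guess $\hat A$, independent of $M$, such that every $f:\Lambda^n\to\{0,1\}^*$ satisfies
$$|\Pr\{A(Z)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon .$$
It is $\epsilon$-entropically secure for a family of distributions if it is so for each member.
\end{definition}

Ryabko \cite{r1,r2} considered the family of all stationary ergodic Markov chains of memory $m$. Put $a=|\Lambda|$, $d=a^m(a-1)$ and $\log=\log_2$. The main theorem of \cite{r1} gives a secure cipher with a key of $d\log n+2\log(1/\epsilon)+5$ bits. In \cite{r3} he replaced $d\log n$ by the logarithm of the Shtarkov sum of the family. For Markov chains (see \cite{st,js}) this gives
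\begin{equation}\label{old}
\tfrac d2\log n+2\log(1/\epsilon)+O(1)
\end{equation}
bits, the best published bound known to us. These ciphers pay for the redundancy of a universal code in key bits, so a better code cannot improve (\ref{old}).

Our main result is that (\ref{old}) can nevertheless be improved, by an amount which is governed by the mixing time. Fix $a\ge2$ and $m\ge1$. All constants below, including those in $O$, $\Omega$ and $\asymp$, depend only on $a$ and $m$. Let $\cM(\infty)$ be the family of \cite{r1}, and let $\cM(\tau)$ consist of its chains with mixing time at most $\tau$ (see the Appendix). Let $k(n,\tau,\epsilon)$ be the least key length of a cipher which is $\epsilon$-entropically secure for $\cM(\tau)$. Put
$$d_0=d-2(a-1)=(a-1)(a^m-2),\qquad T=\max\{2,n\epsilon^2\}.$$
Theorems \ref{up} and \ref{low} give constants $c,C>0$ for which the following holds whenever $2^{-cn}\le\epsilon\le c$. In the \emph{fast case} $C\le\tau\le cn\epsilon^2$,
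\begin{equation}\label{fast}
k(n,\tau,\epsilon)=(d+2)\log\frac1\epsilon+O(1)+
\begin{cases}\frac{d_0}2\log\tau,&d_0>0,\\ \log\log\tau,&d_0=0.\end{cases}
\end{equation}
In the \emph{slow case} $CT\le\tau\le\infty$,
\begin{equation}\label{slow}
k(n,\tau,\epsilon)=\frac d2\log n-(a-1)\log T+\log\log T+2\log\frac1\epsilon+O(1).
\end{equation}

Thus a bound on the mixing time stops the growth of the key with $n$. For the whole family of \cite{r1} and fixed $\epsilon\le c$, the optimal coefficient of $\log n$ is $d_0/2$. In particular, binary chains of memory one then need $\log\log n$ bits plus a term independent of $n$, instead of $2\log n$ in \cite{r1} and $\log n$ in (\ref{old}). Between the two cases lies a range of $\tau$ of constant ratio. There, for large $n\epsilon^2$, monotonicity in $\tau$ determines $k$ only to within $\log\log T+O(1)$ bits. We do not estimate the additive constants.

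The ciphers of \cite{r1,r3} are also indistinguishable: the distribution of $Z$ is almost the same for all chains. Ours do not have this property in general. Definition \ref{def} does not ask for it, because $\hat A$ may depend on $\mu$. Corollary \ref{ind} shows that it has to be given up in order to beat (\ref{old}).

Our method is to send in the clear a randomly rounded description of those transition frequencies which are predictable from $\mu$. Only the remaining redundancy is paid for in key bits. Several ingredients are borrowed. Compression followed by random padding is from \cite{r1}, the final masking is from \cite{ds}, and two-part codes are due to Rissanen \cite{ri}. Randomly shifted grids are a standard way to make an estimate replicable \cite{ilps}. Li and El Gamal \cite{lg} used a list-size argument related to Lemma \ref{pack} for maximal correlation secrecy. Chains with rare transitions on many scales were used in lower bounds for prediction in \cite{fops,hop}.

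\section{Preliminaries}

We write $SD$ for statistical distance and $KL$ for Kullback--Leibler divergence in nats. Let $\Lambda=\{0,\dots,a-1\}$ and $n'=n-m$. For small $c$ the condition $2^{-cn}\le c$ makes $n$ large, so $n'\ge n/2$.

\subsection{Universal coding}

A \emph{state} is a word $s\in\Lambda^m$. An \emph{edge} is a word $e=sb\in\Lambda^{m+1}$. It leads from its tail $s$ to its head, the last $m$ letters of $sb$. This is the de Bruijn graph; its loops count as cycles. For an array $N=(N_e)$ of nonnegative numbers put $N_s=\sum_bN_{sb}$. For a set $S$ of states, $N^+(S)$ and $N^-(S)$ are the sums of $N_e$ over the edges leaving and entering $S$.

A word $x\in\Lambda^n$ is a walk with $n'$ edges. Let $N_e(x)$ be the number of times it uses $e$. Then $N=N(x)$ satisfies
\begin{equation}\label{adm}
\sum_eN_e=n',\qquad |N^+(S)-N^-(S)|\le1\quad\text{for all }S.
\end{equation}
An array of nonnegative integers satisfying (\ref{adm}) is called \emph{admissible}.

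Suppose each state with $N_s>0$ is given a \emph{scale} $\bar N_s$, a power of two in $[N_s,4N_s)$. Define
\begin{equation}\label{round}
\xi_{sb}=\sqrt{\bar N_sN_{sb}/N_s},\qquad \eta_{sb}=\lfloor\xi_{sb}\rfloor+1,\qquad
\hat\theta_{sb}=\eta_{sb}^2\Big/\sum_{b'}\eta_{sb'}^2 ,
\end{equation}
with $\xi_{sb}=0$ if $N_s=0$. We call $\eta=(\eta_e)$ the \emph{table} of $N$.

\begin{lemma}\label{regret}
Let $N=N(x)$. For every chain $\mu$ of memory $m$ we have $\prod_e\hat\theta_e^{N_e}\ge\exp(-3a^{m+1})\mu(x)$.
\end{lemma}
\begin{proof}
Fix $s$ with $N_s>0$ and omit it from the indices of $\xi$ and $\eta$. Since $\sum_b\xi_b^2=\bar N_s$ and $\ln y\le y-1$,
\begin{align*}
\bar N_s\,KL\big((N_{sb}/N_s)_b\,\|\,(\hat\theta_{sb})_b\big)
&=\sum_b2\xi_b^2\ln\frac{\xi_b}{\eta_b}+\bar N_s\ln\frac{\sum_b\eta_b^2}{\bar N_s}\\
&\le\sum_b\Big(2\xi_b^2\big(\tfrac{\xi_b}{\eta_b}-1\big)+\eta_b^2-\xi_b^2\Big)\\
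&=\sum_b(\eta_b-\xi_b)^2\big(1+\tfrac{2\xi_b}{\eta_b}\big)\le3a .
\end{align*}
Sum over $s$, and use $N_s\le\bar N_s$ and $\mu(x)\le\prod_{s,b}(N_{sb}/N_s)^{N_{sb}}$.
\end{proof}

We also use the Shannon--Fano--Elias code \cite{ct}. It is prefix-free and gives $\lceil\log(1/P)\rceil+1$ bits to a word of probability $P$.

\subsection{Entropically secure ciphers}

Identify $\{0,1\}^L$ with $GF(2^L)$, and regard the keys as field elements, $k\le L$. We need the following form of a result of Dodis and Smith \cite{ds}. Its proof is in the Appendix.

\begin{lemma}\label{hash}
Let $X\in\{0,1\}^L$ and $F$ be discrete random variables, and let $\mathcal E$ be an event with $\Pr\{\mathcal E,X=x\}\le2^{\Delta-L}$ for all $x$. Let $I$ and $U$ be uniform in $GF(2^L)$, and let $I$, $U$, $K$ and $(X,F,\mathcal E)$ be independent. Then for every $A$
$$|\Pr\{A(I,X\oplus IK)=F\}-\Pr\{A(I,U)=F\}|\le1-\Pr\{\mathcal E\}+2^{(\Delta-k)/2}.$$
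\end{lemma}

\subsection{Fluctuations of the counts}

Let $\mu$ have stationary distribution $(\pi_s)$ and transition probabilities $(\theta_{sb})$. The expected counts are $\nu_{sb}=n'\pi_s\theta_{sb}$, and stationarity gives $\nu^+(S)=\nu^-(S)$. For $N=N(x)$ put $y_s=N_s/\nu_s$, with $y_s=1$ if $\nu_s=0$. Put
$$h=\min_{\emptyset\ne S\subsetneq\Lambda^m}\ \max_{e\text{ leaves }S}\sqrt{\nu_e}.$$

\begin{lemma}\label{fluc}
There is a function $w=w(x)\ge1$ with $\mathbb Ew(M)=O(1)$ such that the following holds whenever $\mu(x)>0$.

(a) $|N_e-y_s\nu_e|\le w\sqrt{\nu_e}$ for every edge $e=sb$.

(b) If $h>0$, then $|y_s-1|\le w/h$ for all $s$.

(c) Let $\mu\in\cM(\tau)$, $\tau<\infty$ and $\rho>0$. Suppose $\nu_r\ge\rho^2\tau$, and $s$ equals $r$ or can be reached from $r$ along edges with $\nu_e\ge\rho^2$. Then $|y_s-1|\le w/\rho$.
\end{lemma}
\begin{proof}
For $e=sb$ put $\delta_e=N_e-N_s\theta_e=N_e-y_s\nu_e$. This is a sum of martingale differences, one for each position of the message, and $\mathbb E\delta_e^2=\nu_s\theta_e(1-\theta_e)\le\nu_e$. If $\nu_e=0$, then $\delta_e=0$. Hence
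$$W=1+\sum_{e:\,\nu_e>0}|\delta_e|/\sqrt{\nu_e}+\sum_sy_s$$
has mean $O(1)$. We take for $w$ a large constant multiple of $W$. Then (a) holds.

Let $\alpha>\alpha'$ be two consecutive values among the $y_s$. Put $S=\{s:y_s\ge\alpha\}$ and $\phi=\nu^+(S)=\nu^-(S)$. Every edge crossing $S$ has $\nu_e\le\phi$. So (\ref{adm}) gives
$$(\alpha-\alpha')\phi\le N^+(S)-N^-(S)+\sum_{e\text{ crosses }S}|\delta_e|\le1+(W-1)\sqrt\phi .$$
For $\phi\ge1$ this yields $\alpha-\alpha'\le W/\sqrt\phi$. For $0<\phi<1$ the same bound follows from $\alpha\le W$. Adding the gaps, we see that if $\nu^+(S)\ge\rho^2>0$ for every $S$ containing exactly one of two states $s,s'$, then
\begin{equation}\label{gap}
|y_s-y_{s'}|\le a^mW/\rho .
\end{equation}
Since $\sum_s\pi_sy_s=1$, this proves (b).

For (c), let $s_0$ maximise $\nu_s$. By the inequality (\ref{bottle}) of the Appendix, every $S$ separating a state $r$ from $s_0$ has $\nu^+(S)\ge\nu_r/(4\tau)$. So $|y_r-y_{s_0}|=O(W\sqrt{\tau/\nu_r})$ whenever $\nu_r>0$. Averaging with the weights $\nu_r/n'$ gives $|1-y_{s_0}|=O(W\sqrt{\tau/n'})$. Therefore $|y_r-1|=O(W\sqrt{\tau/\nu_r})$, which is $O(W/\rho)$ for the state $r$ in (c). A set separating $r$ from $s$ is crossed by an edge of the given path, so (\ref{gap}) applies to $r$ and $s$.
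\end{proof}

\section{The cipher}

It is convenient to put
\begin{equation}\label{vol}
V=\begin{cases}
\epsilon^{-d}\tau^{d_0/2}&\text{in the fast case with }d_0>0,\\
\epsilon^{-d}\log\tau&\text{in the fast case with }d_0=0,\\
(n/T)^{d/2}\,T^{d_0/2}\log T&\text{in the slow case.}
\end{cases}
\end{equation}
The right-hand sides of (\ref{fast}) and (\ref{slow}) are then $\log V+2\log(1/\epsilon)+O(1)$.

\subsection{Randomised headers}

Let $R$ be the least power of two which is at least $\min\{C_0/\epsilon,\sqrt n\}$. The constant $C_0\ge1$ is chosen in the proof of Theorem \ref{up}, and $c$ is chosen after it. Note that $R^2\asymp n/T$. In the fast case, for small $c$,
\begin{equation}\label{room}
4a^mR^2\tau\le n'.
\end{equation}

Let $\omega=(t,u,v)$ have independent uniform components $t\in\{R+1,\dots,2R\}$ and $u,v\in\{0,\dots,R-1\}$. Let $N$ be any array of nonnegative reals with sum $n'$. In (\ref{round}) we use the scales
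$$\bar N_s=2^{\lceil\log N_s+u/R\rceil}.$$
Call an edge \emph{heavy} if $N_e\ge t^2$. The set $\Op(N)$ of \emph{open} states is defined as follows.
\begin{itemize}
\item In the slow case, all states are open if every state can be reached from every other along heavy edges. Otherwise no state is open.
\item In the fast case, call $r$ a \emph{root} if $N_r\ge t^2\tau$. The open states are the roots and the states reachable from them along heavy edges. By (\ref{room}) there is at least one root.
\end{itemize}
The other states are \emph{closed}. If $N$ is admissible or $N=\nu$, every open state has $N_s>0$. The \emph{header} $H_\omega(N)$ of such an array consists of the set $\Op(N)$ and the numbers
$$\bar N_s,\qquad\lfloor(\xi_{sb}+v)/R\rfloor\qquad(s\in\Op(N),\ b\in\Lambda).$$

We first show that anyone who knows $\mu$ can predict the header.

\begin{lemma}\label{stable}
For every $\mu\in\cM(\tau)$ we have $\Pr\{H_\omega(N(M))\ne H_\omega(\nu)\}=O(1/R)$. The constant does not depend on $C_0$.
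\end{lemma}
\begin{proof}
Fix $x$ with $\mu(x)>0$, and take $w$ from Lemma \ref{fluc}. It suffices to bound the probability over $\omega$ by $O(w/R)$, so we may assume $w\le R/2$. Except with probability $O(w/R)$, the number $t$ differs by more than $4w$ from every $\sqrt{\nu_e}$ and, in the fast case, from every $\sqrt{\nu_s/\tau}$. Fix such a $t$.

By Lemma \ref{fluc}(a), for $e=sb$,
\begin{equation}\label{edge}
|\sqrt{N_e}-\sqrt{\nu_e}|\le\sqrt{\nu_e}\,|y_s-1|+w .
\end{equation}
Call $s$ \emph{steady} if $|y_s-1|\le w/t$. An edge with a steady tail is heavy for $N$ if and only if it is heavy for $\nu$. Indeed, if $\sqrt{\nu_e}<t-4w$, then $\sqrt{N_e}\le\sqrt{\nu_e}+2w<t$. If $\sqrt{\nu_e}>t+4w$, then $\sqrt{N_e}\ge(t+4w)(1-w/t)-w\ge t$.

We claim that $\Op(N)=\Op(\nu)$ and that all open states are steady.

In the slow case, all states are open for $\nu$ exactly when $h\ge t$. If $h\ge t$, all states are steady by Lemma \ref{fluc}(b), and the claim follows. Otherwise $h<t-4w$, and there is a nonempty proper set $S$ whose leaving edges all have $\nu_e\le h^2$. These edges have $\sqrt{N_e}\le h+2w<t$, by (\ref{edge}) and Lemma \ref{fluc}(b); if $h=0$ they have $N_e=0$. So no state is open for $N$ either.

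In the fast case, Lemma \ref{fluc}(c) with $s=r$ and $\rho=\sqrt{\nu_r/\tau}$ gives $|\sqrt{N_r/\tau}-\sqrt{\nu_r/\tau}|\le w$; this is trivial if $\nu_r=0$. So $N$ and $\nu$ have the same roots. Part (c) with $\rho=t$ shows that all states of $\Op(\nu)$ are steady. Their heavy outgoing edges are therefore the same for both arrays, and the claim follows.

For an open state $s$ we now have $|y_s-1|\le w/R\le1/2$, so $|\log N_s-\log\nu_s|\le2w/R$. The two scales of $s$ thus differ with probability at most $(2w+1)/R$ over $u$. If they agree, then for $e=sb$
$$|\xi_e(N)-\xi_e(\nu)|=\sqrt{\bar N_s/N_s}\;|\sqrt{N_e}-\sqrt{y_s\nu_e}|\le2w/\sqrt{y_s}\le3w .$$
The corresponding entries of the headers then differ with probability at most $(3w+1)/R$ over $v$. A union bound finishes the proof.
\end{proof}

Next we show that a header leaves few possible tables. For a subgraph $\Gamma$ which is a union of directed cycles, let $\chi(\Gamma)$ be its number of edges minus its number of vertices. The following fact is proved in the Appendix.

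\begin{lemma}\label{graph}
Let $\Gamma$ be a nonempty union of directed cycles of the de Bruijn graph which misses a state or is not strongly connected. Then $\chi(\Gamma)\le d_0$. If equality holds, $\Gamma$ misses at most one state.
\end{lemma}

\begin{lemma}\label{count}
For every $\omega$ and $H$, the admissible arrays with $H_\omega(N)=H$ have $O(V)$ different tables.
\end{lemma}
\begin{proof}
We count the rows $(\eta_{sb})_b$ state by state. Suppose we know $\bar N_s$, the position $b^*$ of a largest $\xi_{sb}$, and $\eta_{sb}$ for $b\ne b^*$. Then $\eta_{sb^*}$ has $O(1)$ possible values. Indeed, two vectors $\xi,\xi'$ which fit these data have the same Euclidean norm, so
$$|\xi_{b^*}-\xi'_{b^*}|\le\sum_{b\ne b^*}|\xi_b-\xi'_b|\,\frac{\xi_b+\xi'_b}{\xi_{b^*}+\xi'_{b^*}}\le a-1 .$$
It follows that an open state has $O(R^{a-1})$ possible rows. Since $R^d=O(V)$, we may assume that there are closed states.

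\emph{Levels.} The level $\ell_e$ of an edge is the largest integer $j\ge1$ such that $e$ lies on a directed cycle whose counts are all at least $4^jR^2$. Put $\ell_e=0$ if there is no such $j$. We have
\begin{equation}\label{level}
N_e=O(4^{\ell_e}R^2).
\end{equation}
To see this, suppose $N_e\ge4^{\ell_e+1}R^2$. Let $S$ consist of the head of $e$ and the states reachable from it along edges with counts at least $4^{\ell_e+1}R^2$. The tail of $e$ is not in $S$, so $N_e\le N^-(S)\le N^+(S)+1\le a^{m+1}4^{\ell_e+1}R^2+1$.

Fix the levels of the edges with closed tails. Let $s$ be closed, and put $\ell_s=\max_b\ell_{sb}$. If $\ell_s\ge1$, then $N_s\asymp4^{\ell_s}R^2$, so $\bar N_s$ has $O(1)$ values. By (\ref{level}), $\eta_{sb}=O(2^{\ell_{sb}}R)$ and $\ell_{sb^*}\ge\ell_s-O(1)$. Hence the number of rows of $s$ is
\begin{equation}\label{rows}
O\big(R^{a-1}2^{\sum_b\ell_{sb}-\ell_s}\big).
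\end{equation}
If $\ell_s=0$, then $N_s=O(R^2)$, and each scale gives $O(\bar N_s^{(a-1)/2})$ rows. Summing over the powers of two, we get (\ref{rows}) again.

\emph{Summation over the levels.} For $j\ge1$ let $\Gamma_j$ be the graph formed by the edges with a closed tail and level at least $j$. A cycle with counts at least $4R^2$ is heavy, so its states are all open or all closed. Thus $\Gamma_j$ is a union of heavy cycles through closed states. By the definition of open states, Lemma \ref{graph} applies to it unless it is empty. The empty graph has $\chi=0\le d_0$.

Let $J$ be the largest integer with $4^J\le\max\{1,n/R^2\}$ in the slow case, and with $4^J\le4\tau$ in the fast case. Then $\Gamma_j$ is empty for $j>J$; in the fast case this is because closed states have $N_s<4R^2\tau$. The exponents in (\ref{rows}), summed over the closed states, give $\sum_j\chi(\Gamma_j)$. So the number of tables is
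\begin{equation}\label{sum}
O(R^d2^{d_0J})\sum_{\Gamma_1\supseteq\dots\supseteq\Gamma_J}\ \prod_{j=1}^J2^{\chi(\Gamma_j)-d_0},
\end{equation}
where the sum is over the sequences which occur.

A sequence is specified by its list of distinct graphs, for which there are $O(1)$ choices, and by their multiplicities, which add up to $J$. Call a graph \emph{extremal} if $\chi=d_0$. Summing over the multiplicity of a non-extremal graph gives a geometric series with sum at most one. Once the other multiplicities are fixed, one extremal graph leaves at most one choice, and two leave at most $J+1$. Extremal graphs with equally many vertices have equally many edges, so they cannot be strictly nested.

In the slow case a list contains at most two nonempty extremal graphs, by Lemma \ref{graph}. The empty graph has multiplicity $O(1)$, by (\ref{level}) applied to the largest count. So the sum in (\ref{sum}) is $O(J+1)$. Here $4^J\asymp T$ and $R^2\asymp n/T$.

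In the fast case every $\Gamma_j$ misses a root, so a list contains at most one nonempty extremal graph. The empty graph is extremal only if $d_0=0$. So the sum is $O(1)$ if $d_0>0$, and $O(J+1)$ if $d_0=0$. Here $4^J\asymp\tau$ and $R\asymp1/\epsilon$.

In all cases (\ref{sum}) is $O(V)$.
\end{proof}

\subsection{Description of the cipher}

For given $\omega$ and $H$, both parties can list the tables of Lemma \ref{count} in lexicographic order.

\medskip
{\bf Parameters:} $\Lambda$, $m$, $n$, $\tau$, $\epsilon$.

{\bf Input:} $x\in\Lambda^n$ and the key $K$.

{\bf Step 1.} Draw $\omega$. Compute the header $H=H_\omega(N(x))$ and the table $\eta$.

{\bf Step 2.} Form a codeword $\lambda(x)$ from three parts: the index of $\eta$ in the list, in $\log V+O(1)$ bits; the first $m$ letters of $x$; and the Shannon--Fano--Elias codeword of the other letters under the transition probabilities $\hat\theta$. The first two parts have fixed lengths.

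{\bf Step 3.} Append independent uniform bits to $\lambda(x)$ to get a word $X$ of length $L$.

{\bf Step 4.} Draw $I$ uniformly from $GF(2^L)$.

{\bf Output:} $Z=(\omega,H,I,X\oplus IK)$.

\medskip
It remains to choose $k$ and $L$. By Lemma \ref{regret} there is an integer $\Delta=\log V+O(1)$ such that
\begin{equation}\label{len}
|\lambda(x)|\le\Delta+\log(1/\mu(x))
\end{equation}
for all $\omega$, all $x$ and all chains $\mu$ of memory $m$. We put
$$k=\Delta+\lceil2\log(2/\epsilon)\rceil,\qquad L=k+\lceil n\log a\rceil .$$
Taking the uniform $\mu$ in (\ref{len}) shows that $|\lambda(x)|\le L$.

Bob removes the mask $IK$, builds the list from $\omega$ and $H$, and reads the three parts of $\lambda(x)$ in turn. This recovers every word $x$, whatever its source.

\begin{theorem}\label{up}
For $a\ge2$ and $m\ge1$ there are $c,C>0$ with the following property. Let $2^{-cn}\le\epsilon\le c$, and let $C\le\tau\le cn\epsilon^2$ or $CT\le\tau\le\infty$. Then the cipher above is $\epsilon$-entropically secure for $\cM(\tau)$. Its key has $\log V+2\log(1/\epsilon)+O(1)$ bits, with $V$ given by (\ref{vol}).
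\end{theorem}
\begin{proof}
Fix $\mu\in\cM(\tau)$ and let $\mathcal E$ be the event $H=H_\omega(\nu)$. Choose $C_0$ so that Lemma \ref{stable} gives $\Pr\{\mathcal E\}\ge1-\epsilon/2$ whenever $R\ge C_0/\epsilon$. If $R<C_0/\epsilon$, then $R\ge\sqrt n$. By (\ref{room}) this occurs only in the slow case. Then no edge is heavy, no state is open, and $\mathcal E$ is certain.

Given $A$, put $\hat A=A(\omega,H_\omega(\nu),I,U)$, with $U$ uniform and independent of everything else. This guess is independent of $M$ and does not depend on $f$.

Condition on $\omega$. The code $\lambda$ is prefix-free on the words with header $H_\omega(\nu)$. So, jointly with $\mathcal E$, each value of $X$ comes from at most one word $x$. By (\ref{len}) its probability is at most $\mu(x)2^{|\lambda(x)|-L}\le2^{\Delta-L}$. Apply Lemma \ref{hash} with $F=f(M)$ to the adversary $A(\omega,H_\omega(\nu),\cdot,\cdot)$, which agrees with the real one on $\mathcal E$. Its proof bounds the contribution of $\mathcal E$ by $2^{(\Delta-k)/2}$, and the complement of $\mathcal E$ contributes at most its probability. Averaging over $\omega$, we get
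$$|\Pr\{A(Z)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon/2+2^{(\Delta-k)/2}\le\epsilon .$$
The key length was computed above.
\end{proof}

For fixed $a$ and $m$ the cipher runs in time polynomial in $n$. There are at most $(n+1)^{a^{m+1}}$ admissible arrays. Their headers and tables are found by comparing integers of polynomial length, because $R\le2\sqrt n$. The codeword is computed and decoded letter by letter in rational arithmetic, and $L=O(n)$.

\section{The lower bound}

In this section we fix an arbitrary cipher with a $k$-bit key which is $\epsilon$-entropically secure for $\cM(\tau)$. Let $Q_\mu$ be the distribution of $Z$ when $M$ obeys $\mu$. Let $G_0$ be its distribution when the message is $0^n$.

\subsection{Consequences of entropic security}

\begin{lemma}\label{overlap}
Let $\mu,\mu'\in\cM(\tau)$, and let $M$ obey $\mu$. For all sets $S$ of messages and $B$ of ciphertexts,
\begin{equation}\label{cov}
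|\Pr\{M\in S,Z\in B\}-\mu(S)Q_\mu(B)|\le\epsilon .
\end{equation}
Moreover,
$$SD(Q_\mu,Q_{\mu'})\sum_x\min\{\mu(x),\mu'(x)\}\le4\epsilon,\qquad SD(Q_\mu,G_0)\,\mu(0^n)\le2\epsilon .$$
\end{lemma}
\begin{proof}
Let $A=\mathbf 1_B$ and $D(f)=\Pr\{A(Z)=f(M)\}-\Pr\{\hat A=f(M)\}$. In the expression $D(\mathbf 1_S)-\mu(S)D(1)-(1-\mu(S))D(0)$ the terms with $\hat A$ cancel, and what remains is twice the difference in (\ref{cov}). The expression is at most $2\epsilon$ in absolute value, so (\ref{cov}) holds.

Put $g(x)=\Pr\{E(x,K)\in B\}$. With $S=\{x:g(x)>Q_\mu(B)\}$, (\ref{cov}) gives
$$\sum_x\mu(x)|g(x)-Q_\mu(B)|\le2\epsilon .$$
The term $x=0^n$ gives the last claim. For the other one, sum the inequality $|Q_\mu(B)-Q_{\mu'}(B)|\le|g(x)-Q_\mu(B)|+|g(x)-Q_{\mu'}(B)|$ with the weights $\min\{\mu(x),\mu'(x)\}$.
\end{proof}

We call $\sum_x\min\{\mu(x),\mu'(x)\}$ the \emph{overlap} of $\mu$ and $\mu'$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{ts}, it is at least $\frac12\exp(-KL(\mu\|\mu'))$.

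\begin{lemma}\label{pack}
Let $\mu_1,\dots,\mu_J\in\cM(\tau)$, let $S_1,\dots,S_J\subseteq\Lambda^n$ be disjoint, and let $G$ be a distribution. Suppose that $\mu_j(S_j)\ge7/8$, $SD(Q_{\mu_j},G)\le1/8$ and $\max_x\mu_j(x)\le\epsilon^2$ for all $j$. Then $2^k\ge2^{-11}J/\epsilon^2$.
\end{lemma}
\begin{proof}
Let $l_j(z)$ be the number of words of $S_j$ which can be encrypted to $z$. Decryption is correct, so $\sum_jl_j(z)\le2^k$. Choose $j$ such that $l_j$ has mean at most $2^k/J$ under $G$, and let $M$ obey $\mu_j$. The set $B=\{z:l_j(z)\le8\cdot2^k/J\}$ has $G(B)\ge7/8$. Hence $\Pr\{M\in S_j,Z\in B\}\ge5/8$.

Let $P_z$ be the distribution of $M$ given $Z=z$. By (\ref{cov}), $\mathbb E|P_Z(S)-\mu_j(S)|\le2\epsilon$ for every $S$. So for any signs $\zeta_x=\pm1$,
$$\mathbb E\Big|\sum_x\zeta_x\big(P_Z(x)-\mu_j(x)\big)\Big|\le4\epsilon .$$
Average over independent uniform signs and use Khintchine's inequality $\mathbb E|\sum_x\zeta_x\alpha_x|\ge\|\alpha\|_2/\sqrt3$. Since $\|\mu_j\|_2\le\epsilon$, we get $\mathbb E\|P_Z\|_2\le(4\sqrt3+1)\epsilon\le8\epsilon$. By the Cauchy--Schwarz inequality, $P_z(S_j)\le\sqrt{l_j(z)}\,\|P_z\|_2$. Therefore $5/8\le8\epsilon\sqrt{8\cdot2^k/J}$, which gives the claim.
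\end{proof}

\subsection{Chains with a bottleneck}

Let $o=0^m$. Call the $a-1$ edges leaving $\{o\}$ \emph{exits}, and the $a-1$ edges entering it \emph{entries}. Call the other states, and the edges between them, \emph{inner}. The inner graph is strongly connected: to go from $s$ to $s'$, append $m$ ones and then the letters of $s'$.

The loop at $o$ and the edges $s1$ with $s\ne o$ are \emph{reserve} edges. The other $d$ edges are \emph{free}. They are the exits, the entries and $d_0$ inner edges. We specify a chain by the probabilities of its free edges; the reserve edge of each state takes what is left.

Let $\gamma=1/(4a)$ and $0<p,q\le\gamma$. Put $\gamma_e=p$ for exits, $\gamma_e=q$ for entries, and $\gamma_e=\gamma$ for inner free edges. Let $\Theta(p,q)$ be the set of stationary chains with $\theta_e\in[\gamma_e,2\gamma_e]$ for all free $e$. Reserve edges then have probability at least $1/2$, and the chains are ergodic. Put $\sigma=n'\min\{p,q\}$.

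All inner edges have probability at least $\gamma$, so all inner states have comparable stationary probabilities. Balancing the flow into and out of $o$ gives
\begin{equation}\label{stat}
\pi_o\asymp\frac q{p+q},\qquad\pi_s\asymp\frac p{p+q}\quad(s\ne o).
\end{equation}
Every transition probability is at most $1-\min\{p,q\}$, so
\begin{equation}\label{atom}
\max_x\mu(x)\le\exp(-\sigma).
\end{equation}

\begin{lemma}\label{mix}
There is a constant $C_1$ such that $\Theta(p,q)\subseteq\cM(\tau)$ whenever $\max\{p,q\}\ge C_1/\tau$.
\end{lemma}
\begin{proof}
Put $j=m\lceil1/\max\{p,q\}\rceil$ and start from any state. Suppose $q\ge p$. From every state, the next $m$ letters are all zeros with probability at least $q\gamma^m$. So with probability $\Omega(1)$ the chain reaches $o$ by time $j$. It then stays there until time $j+m$ with probability at least $(1-2aq)^{j+m}=\Omega(1)$.

Suppose $p>q$. With probability $\Omega(1)$ the chain reaches an inner state by time $j$ and takes no entry from then until time $j$. With probability at least $2^{-m}$ it then emits $m$ ones.

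In both cases there is a fixed state which is occupied at time $j+m$ with probability $\Omega(1)$, from any start. So two copies of the chain can be coupled to meet with probability $\Omega(1)$ in each block of $j+m$ steps. The mixing time is therefore $O(j)$.
\end{proof}

The next lemma shows that $\Theta(p,q)$ contains many chains which can be told apart from the message. The one after it shows that they cannot be told apart from the ciphertext unless $\sigma$ is of order $\epsilon^{-2}$ or more.

\begin{lemma}\label{grid}
If $\sigma$ exceeds a suitable constant, there are $\Omega(\sigma^{d/2}q^{-d_0/2})$ chains $\mu\in\Theta(p,q)$ with disjoint sets $S_\mu$ such that $\mu(S_\mu)\ge7/8$. The sets built for $(p,q)$ and for $(p',q')$ are disjoint from one another if $p'\ge8p$ or $q'\ge8q$.
\end{lemma}
\begin{proof}
Put $\sigma_e=\sigma$ for exits and entries, and $\sigma_e=\sigma/q$ for inner edges. By (\ref{stat}), these edges have $\nu_e\asymp\sigma_e$. In particular $h^2=\Omega(\sigma)$. With probability at least $7/8$ the function $w$ of Lemma \ref{fluc} is $O(1)$. On this event, for large $\sigma$, all $y_s\ge1/2$, and every free edge $e=sb$ satisfies
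\begin{equation}\label{freq}
|N_e/N_s-\theta_e|<\beta_e/2,\qquad\text{where }\beta_e=C'\gamma_e/\sqrt{\sigma_e}
\end{equation}
and $C'$ is a suitable constant. Indeed, the left side is at most $2w\theta_e/\sqrt{\nu_e}$.

Let each free $\theta_e$ run over a grid of step $\beta_e$ in $[\gamma_e,2\gamma_e]$, which has at least $\sqrt{\sigma_e}/C'$ points. This gives the stated number of chains. Let $S_\mu$ consist of the words with all $N_s>0$ which satisfy (\ref{freq}) for every free edge. These sets are disjoint. For large $\sigma$ we have $\beta_e\le\gamma_e$, so $N_e/N_s\in(\gamma_e/2,5\gamma_e/2)$ on $S_\mu$. This proves the last claim.
\end{proof}

\begin{lemma}\label{path}
There is a constant $C_2$ such that $SD(Q_\mu,G_0)\le C_2\epsilon\sqrt\sigma$ for all $\mu\in\Theta(p,q)$, provided $q\ge C_1/\tau$ and $\sigma\ge1$.
\end{lemma}
\begin{proof}
Every chain used below lies in some $\Theta(p',q')$ with $\max\{p',q'\}\ge q$. By Lemma \ref{mix} it belongs to $\cM(\tau)$. Put $l=\lceil\sqrt\sigma\rceil$.

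First let $p\le q$, so that $n'p=\sigma$. For $i=1,\dots,l$ let $\mu_i$ be obtained from $\mu$ by multiplying the exit probabilities by $(i/l)^2$. By (\ref{stat}), the stationary distributions of $\mu_i$ and $\mu_{i+1}$ are within a constant factor, so their divergence is $O(1)$. We bound the divergence between two rows of transition probabilities by their $\chi^2$-divergence. An exit $e$ contributes
$$\frac{\theta_e(2i+1)^2}{l^2(i+1)^2}\le\frac{8p}{l^2},$$
and a reserve edge contributes $O(p^2/l^2)$. The chain rule gives $KL(\mu_i\|\mu_{i+1})=O(1+n'p/l^2)=O(1)$ on $\Lambda^n$. So neighbouring chains have overlap $\Omega(1)$, and Lemma \ref{overlap} gives $SD(Q_\mu,Q_{\mu_1})=O(\epsilon l)$. Since $n'p/l^2\le1$ and $\mu_1$ has $\pi_o=\Omega(1)$, we have $\mu_1(0^n)=\Omega(1)$. Hence $SD(Q_{\mu_1},G_0)=O(\epsilon)$, which settles this case.

Now let $p>q$, so that $n'q=\sigma$. Let $\mu'\in\Theta(q,q)$ be $\mu$ with all exit probabilities set to $q$. The first case applies to $\mu'$. Obtain $\tilde\mu$ and $\tilde\mu'$ from $\mu$ and $\mu'$ by dividing the entry probabilities by $l^2$. The computation above, with entries in place of exits, shows that $SD(Q_\mu,Q_{\tilde\mu})$ and $SD(Q_{\mu'},Q_{\tilde\mu'})$ are $O(\epsilon l)$.

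The chains $\tilde\mu$ and $\tilde\mu'$ have the same transition probabilities at inner states. By (\ref{stat}), both give each inner state probability $\Omega(1)$. So they are within a constant factor on the words which avoid $o$. These words have total probability $\Omega((1-2q/l^2)^{n'})=\Omega(1)$. Thus the overlap is $\Omega(1)$, and $SD(Q_{\tilde\mu},Q_{\tilde\mu'})=O(\epsilon)$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Optimality of the key length}

\begin{theorem}\label{low}
For $a\ge2$ and $m\ge1$ there are $c,C>0$ with the following property. Let $2^{-cn}\le\epsilon\le c$, and let $C\le\tau\le cn\epsilon^2$ or $CT\le\tau\le\infty$. Then every cipher which is $\epsilon$-entropically secure for $\cM(\tau)$ has $k\ge\log V+2\log(1/\epsilon)-O(1)$.
\end{theorem}
\begin{proof}
Put $\sigma=\min\{(8C_2\epsilon)^{-2},\gamma n'\}$, so that $\sigma\asymp n/T$. If $c$ is small, then $\sigma$ is large enough for Lemmas \ref{grid} and \ref{path}, and $\exp(-\sigma)\le\epsilon^2$. We choose pairs $(p,q)$ with $n'\min\{p,q\}=\sigma$ and $q\ge C_1/\tau$, and take the chains of Lemma \ref{grid} for each pair.

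In the slow case let $q=\sigma/n'\asymp1/T$. Then $q\ge C_1/\tau$ if $C$ is large. Let $p$ run over the numbers $8^iq\le\gamma$, $i\ge0$. There are $\Omega(\log T)$ of them. We get $\Omega(\sigma^{d/2}T^{d_0/2}\log T)=\Omega(V)$ chains.

In the fast case, if $c$ is small, then $\sigma=(8C_2\epsilon)^{-2}$ and $\sigma/n'\le C_1/\tau$. Let $p=\sigma/n'$, and let $q$ run over the numbers $8^iC_1/\tau\le\gamma$, $i\ge0$. For large $C$ there are $\Omega(\log\tau)$ of them. Each gives $\Omega(\epsilon^{-d})$ chains, and the first gives $\Omega(\epsilon^{-d}\tau^{d_0/2})$. Again we get $\Omega(V)$ chains.

In both cases all the sets $S_\mu$ are disjoint. By Lemma \ref{path}, every chosen chain has $SD(Q_\mu,G_0)\le1/8$. By (\ref{atom}), it has $\max_x\mu(x)\le\epsilon^2$. Lemma \ref{pack} now gives $2^k=\Omega(V/\epsilon^2)$.
\end{proof}

Theorems \ref{up} and \ref{low} together prove (\ref{fast}) and (\ref{slow}). The same lemmas give the cost of hiding the chain as well as the message.

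\begin{corollary}\label{ind}
Let $2^{-cn}\le\epsilon\le c$ and $\tau\ge C$. Suppose a cipher is $\epsilon$-entropically secure for $\cM(\tau)$, and there is a single $G$ with $SD(Q_\mu,G)\le1/8$ for all $\mu\in\cM(\tau)$. Then $k\ge\frac d2\log n+2\log(1/\epsilon)-O(1)$.
\end{corollary}
\begin{proof}
Lemma \ref{grid} with $p=q=\gamma$ gives $\Omega(n^{d/2})$ chains. By Lemma \ref{mix} and (\ref{atom}), Lemma \ref{pack} applies to them.
\end{proof}

\section{Appendix}

\subsection{Markov chains and their mixing time}

A Markov chain of memory $m$ emits the letter $b$ with probability $\theta_{sb}$ when its last $m$ letters form the state $s$. It is stationary if the distribution $\pi$ of its first state is invariant. It is then ergodic if the states with $\pi_s>0$ can all be reached from one another. For an integer $\tau\ge1$, the \emph{mixing time} is at most $\tau$ if, from every state with $\pi_s>0$, the state after $\tau$ steps is within statistical distance $1/4$ of $\pi$.

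Such a chain satisfies the standard bottleneck inequality \cite[Section 7.2]{lp}
\begin{equation}\label{bottle}
\nu^+(S)\ge\frac{n'\min\{\pi(S),1-\pi(S)\}}{4\tau}.
\end{equation}
Indeed, since $\nu^+(S)=\nu^-(S)$, we may assume $\pi(S)\le1/2$. The stationary chain is in $S$ at time $0$ and outside $S$ at time $\tau$ with probability at least $\pi(S)/4$. By the union bound, this probability is at most $\tau\nu^+(S)/n'$.

\subsection{Proof of Lemma \ref{hash}}

We may fix the random bits of $A$. The complement of $\mathcal E$ contributes at most its probability to the difference. For each value $j$ of $F$ put $p_j(x)=\Pr\{\mathcal E,F=j,X=x\}$ and
$$r_j(i,z)=2^{-k}\sum_Kp_j(z\oplus iK)-2^{-L}\sum_xp_j(x).$$
If $K\ne K'$, then $I(K\oplus K')$ is uniform. Expanding the square therefore gives
$$\mathbb E\sum_zr_j(I,z)^2\le2^{-k}\sum_xp_j(x)^2 .$$
Also $\sum_{j,x}p_j(x)^2\le2^{\Delta-L}$. The contribution of $\mathcal E$ is $\mathbb E\sum_zr_{A(I,z)}(I,z)$. By the Cauchy--Schwarz inequality its absolute value is at most
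$$\Big(2^L\,\mathbb E\sum_{z,j}r_j(I,z)^2\Big)^{1/2}\le2^{(\Delta-k)/2}.$$
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{graph}}

We first recall the known fact (cf.\ \cite{iso}) that every nonempty proper set $S$ of states has at least $a-1$ leaving edges and at least $a-1$ entering edges. The two numbers are equal, because all in-degrees and out-degrees equal $a$. So it suffices to find $2(a-1)$ crossing edges.

For $u\in\Lambda^{m-1}$ let $p_u$ and $q_u$ be the numbers of letters $b$ with $bu\in S$ and with $ub\in S$, respectively. Among the edges $bub'$, exactly $p_u(a-q_u)+(a-p_u)q_u$ cross $S$. This number is zero if $(p_u,q_u)$ is $(0,0)$ or $(a,a)$, and at least $a$ otherwise. The graph is connected, so it is nonzero for some $u$. If it is nonzero for two words, there are at least $2a$ crossing edges. If it is nonzero for only one word $u$, then $\sum_{u'}p_{u'}=|S|=\sum_{u'}q_{u'}$ forces $p_u=q_u$. There are then $2p_u(a-p_u)\ge2(a-1)$ crossing edges.

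Now $d-\chi(\Gamma)$ is the number of edges missing from $\Gamma$ minus the number of missing states. Suppose $j\ge1$ states are missing. Then so are the $aj$ edges with these tails, and at least $a-1$ further edges which enter this set. Hence $d-\chi(\Gamma)\ge(a-1)(j+1)$. This is at least $2(a-1)$, and larger if $j\ge2$.

Suppose no state is missing. A union of directed cycles which is not strongly connected is disconnected. All edges crossing one of its components are missing, so again $d-\chi(\Gamma)\ge2(a-1)$.\qed

\end{document}
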